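# A note on Burer's key condition: a weighted version, its necessity for unbounded feasible sets, and the number of slack variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer (Math. Program. 120:479–495, 2009) represented mixed-binary quadratic optimization problems (QPs) over the completely positive cone, provided the linear constraints bound each binary variable by one. Bomze and Jarre (Optim. Lett. 4:465–472, 2010) showed that the conic feasible set is then the closure of the lifted feasible set. In this note we obtain this identity from a weaker, weighted condition. We prove that the condition is also necessary if the feasible set is unbounded or empty, and for a class of bounded problems with on/off constraints. For rational data it can be enforced by $O(\delta\log\delta)$ additional variables, where $\delta$ is the dimension of the linear relaxation projected onto the binary variables. For every $p$ we also give a problem with $p$ binary variables for which each exact completely positive formulation that keeps the original matrix as a principal submatrix needs $p$ additional variables, even if any finite number of linear inequalities may be added.

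**Keywords** Copositive programming · Facial reduction · Extended formulation

## 1 Introduction and preliminaries

Burer [6] proved that a mixed-binary QP is equivalent to a linear problem over the cone of completely positive matrices if a so-called key condition holds. One slack variable per binary variable always enforces this condition, but enlarges the cone. Bomze and Jarre [4] gave Burer's result a topological form and examined a cheaper condition, which turned out to be insufficient. We study which condition is really needed, and how many variables it costs.

Given a symmetric $n\times n$ matrix $Q$, a vector $c\in\mathbb R^n$, a matrix $A$ with rows $a_1^\top,\dots,a_m^\top$, a vector $b\in\mathbb R^m$ and a set $B\subseteq\{1,\dots,n\}$, consider

$$\text{(P)}\qquad \min\{f(x):=x^\top Qx+2c^\top x:\ x\in M,\ x_B\in\{0,1\}^B\},$$

where $M:=\{x\in\mathbb R^n_+:Ax=b\}$. Put $M_B:=\{x_B:x\in M\}$. The sets $\{x\in M:x_B=\xi\}$ with $\xi\in M_B$ are called *fibres*.

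Let $\mathcal C^*$ be the cone of finite sums of matrices $zz^\top$ with $z\in\mathbb R^{1+n}_+$. The completely positive relaxation (C) of (P) minimizes $Q\bullet X+2c^\top x$ over the closed convex set

$$\operatorname{feas}^+(\mathrm C):=\left\{\begin{bmatrix}1&x^\top\\ x&X\end{bmatrix}\in\mathcal C^*:\ a_i^\top x=b_i,\ a_i^\top Xa_i=b_i^2\ (i\le m),\ X_{jj}=x_j\ (j\in B)\right\}.$$

We write $\operatorname{feas}(\mathrm P)$ for the feasible set of (P), and put

$$Y(x):=\begin{bmatrix}1\\x\end{bmatrix}\begin{bmatrix}1\\x\end{bmatrix}^\top,\qquad \operatorname{feas}^+(\mathrm P):=\operatorname{conv}\{Y(x):x\in\operatorname{feas}(\mathrm P)\}.$$

The *key condition* is

$$x_j\le1\quad\text{for all }x\in M,\ j\in B.\tag{1}$$

By [4, Theorem 2.1] it implies

$$\overline{\operatorname{feas}^+(\mathrm P)}=\operatorname{feas}^+(\mathrm C).\tag{2}$$

The *weak key condition* of [4], which does not imply (2), is

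$$M_B\text{ is bounded}.\tag{3}$$

Some hypothesis is needed even for the feasibility question, contrary to a claim in [4, Sect. 1]. The constraint $x_1-x_2=\frac12$ has no binary solution, and yet

$$\tfrac34\,Y(\tfrac12,0)+\tfrac14\,Y(\tfrac32,1)\in\operatorname{feas}^+(\mathrm C).$$

The argument in [4] adds the bounds $x_j\le1$ to both programs. Burer's theorem, however, requires slack variables for these bounds, and hence a larger matrix.

To state our condition, define

$$K:=\{z=(t,x)\in\mathbb R^{1+n}_+:Ax=tb\},\qquad q(z):=\big(x_j(t-x_j)\big)_{j\in B}.$$

For nonnegative vectors $z^i=(t_i,x^i)$ we have

$$\sum_i z^i(z^i)^\top\in\operatorname{feas}^+(\mathrm C)\iff \text{all } z^i\in K,\quad\sum_it_i^2=1,\quad\sum_iq(z^i)=0.\tag{4}$$

Indeed, as in [6], the constraints of (C) give $\sum_i(a_l^\top x^i-t_ib_l)^2=b_l^2-2b_l^2+b_l^2=0$ for each $l$, and the rest is immediate.

A *chain* is a sequence $K=K_0\supseteq K_1\supseteq\dots\supseteq K_r$, together with weights $\lambda_1,\dots,\lambda_r\in\mathbb R^B$ of arbitrary signs, such that

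$$\lambda_h^\top q\ge0\ \text{ on }K_{h-1},\qquad K_h=\{z\in K_{h-1}:\lambda_h^\top q(z)=0\}\qquad(1\le h\le r).$$

The *weighted key condition* is

$$q\text{ vanishes on the last set }K_r\text{ of some chain}.\tag{5}$$

Condition (1) implies (5) in one step, with all weights equal to $1$ (or to $-1$ if $M=\emptyset$). Two examples with $B=\{1,2\}$ show that (5) is strictly weaker.

- For the constraint $x_1+x_2=2$, neither $q_1$ nor $q_2$ has constant sign on $K$. But $-q_1-q_2=2(x_1-t)^2$, so (5) holds.
- For the constraint $x_1-x_2=1$, we have $-q_1=x_1x_2$ on $K$. So (5) holds although even (3) fails.

Several generalizations of Burer's theorem are known. Arima, Kim and Kojima [1] and Peña, Vera and Zuluaga [10] treat sequences of constraints, each nonnegative where its predecessors vanish. Kim, Kojima and Toh [9] base exactness on the constraints cutting out a face of the cone. Our chains are the facial reduction of Borwein and Wolkowicz [5], and the sufficiency of (5) is an instance of the principle of [9]. For general conic problems the face property is not necessary, and [2] characterizes exactness through the generators of the cone instead.

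What is new here is that, for mixed-binary QPs, (5) is *necessary* for (2) whenever $\operatorname{feas}(\mathrm P)$ is unbounded or empty. This includes all cases in which the closure in (2) matters. Necessity also holds under the following assumption.

> **(S)** Condition (3) holds. Moreover, for each $j\in B$ such that $x_j>1$ somewhere on $M$, there is an index $l$ with the following property: every fibre contains a point with $x_l=0$, and every fibre with $x_j>1$ contains a point with $x_l>0$.

For example, (S) holds if the constraints confine $x_B$ to an arbitrary polytope and otherwise consist of on/off constraints $0\le y_j\le U_jx_j$ $(j\in B)$ and resource constraints $Dy\le h$, with positive $U_j$ and $h$. All inequalities are understood to be written with slack variables.

Our second subject is the number of additional variables. Various reformulations of (C) are compared in [3]. Jarre [8] showed that the variables added to enforce (1) do not improve the semidefinite relaxation, and improve the doubly nonnegative one only marginally. For exact formulations, Theorem 2.2 shows that few variables suffice if $\dim M_B$ is small. It also shows that in the worst case not a single one of Burer's $|B|$ slack variables can be saved, as long as the original matrix is kept as a principal submatrix.

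## 2 The results

**Proposition 2.1** *Exactly one of the following holds.*

1. *Condition (5) is satisfied. In this case a chain with $r\le|B|$ suffices.*
2. *There are finitely many $z^i=(t_i,x^i)\in K$ such that $\sum_iq(z^i)=0$ and not all $q(z^i)$ vanish.*

*In the second case we may assume that $\sum_it_i^2=1$, and that $x^1_j>t_1$ for some $j\in B$.*

*Proof* Let $z^i\in K$ satisfy $\sum_iq(z^i)=0$, and consider any chain. If all $z^i$ lie in $K_{h-1}$, then the nonnegative numbers $\lambda_h^\top q(z^i)$ have sum zero, so all $z^i$ lie in $K_h$. Hence they all lie in $K_r$, and the two cases exclude each other.

Now we construct a chain. Given $K_h$, let $D_h$ be the set of finite sums of vectors $q(z)$ with $z\in K_h$. This is a convex cone, because $K_h$ is a cone and $q$ is homogeneous. If $D_h$ is not a linear subspace, the origin is not in its relative interior. Then some linear form $\lambda_{h+1}$ is nonnegative and not identically zero on $D_h$ [11, Theorem 11.6]. It extends the chain, and $\dim D_{h+1}<\dim D_h$.

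So $D_r$ is a subspace for some $r\le|B|$. If $D_r=\{0\}$, then (5) holds. Otherwise choose $z\in K_r$ with $q(z)\ne0$. The relation $-q(z)\in D_r$ gives the second case.

In that case there is $j\in B$ such that the numbers $q_j(z^i)$ take both signs. A negative value means $x^i_j>t_i$, and a positive value forces $t_i>0$. Renumbering and scaling prove the last assertion. □

The next result exploits the negative weights permitted in (5). Since $x_j(1-x_j)\le0$ for every integer $x_j$, it is enough to enforce integrality.

**Proposition 2.2** *Let $A$ and $b$ be rational, $M\neq\emptyset$ and $\delta=\dim M_B$. By adding linear equations and $2(\delta+1)\lceil\log_2(\delta+2)\rceil$ variables with values in $[0,1]$, one obtains a mixed-binary QP that satisfies (5) and whose feasible set projects onto $\operatorname{feas}(\mathrm P)$.*

*Proof* The affine hull of $M_B$ is rational. So there are $J\subseteq B$ with $|J|=\delta$ and vectors $\varphi_j\in\mathbb Q^{1+\delta}$ such that

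$$x_j=\varphi_j^\top(1,x_J)\qquad\text{for all }x\in M,\ j\in B.$$

Let $\Lambda$ be the lattice generated by $\mathbb Z^{1+\delta}$ and the $\varphi_j$. Take a triangular basis $\psi_0,\dots,\psi_\delta$ of $\Lambda$ with positive diagonal (Hermite normal form [12]). Since $\Lambda$ contains the unit vectors, the diagonal entries are at most one. Subtracting integer multiples of unit vectors moves the off-diagonal entries into $[0,1)$. This preserves the triangular shape and the determinant, so we still have a basis. Hence we may assume $\psi_i\in[0,1]^{1+\delta}$.

Put $\rho=\lceil\log_2(\delta+2)\rceil$. Introduce binary variables $y_{ih}$ and slack variables $s_{ih}\ge0$ with

$$\psi_i^\top(1,x_J)=\sum_{h=0}^{\rho-1}2^hy_{ih},\qquad y_{ih}+s_{ih}=1\qquad(0\le i\le\delta,\ 0\le h<\rho).$$

If $x\in\operatorname{feas}(\mathrm P)$, then $(1,x_J)$ has an integer inner product with every generator of $\Lambda$. Thus $\psi_i^\top(1,x_J)$ is an integer in $[0,\delta+1]$, and $x$ extends to a feasible point of the new problem.

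To verify (5), first give weight $1$ to all $y_{ih}$ and weight $0$ to the indices in $B$. At a point of the resulting set $K_1$ with $t>0$, all $y_{ih}/t$ are binary. Then $(1,x_J/t)$ has an integer inner product with a basis of $\Lambda$, so $x_B/t$ is an integer vector. Consequently $q_j\le0$ on $K_1$ for all $j\in B$, the case $t=0$ being trivial. A second step, with weight $-1$ on $B$ and $0$ elsewhere, completes the chain. □

If $M_B$ is full-dimensional and $|B|\ge2$, at least one nontrivial step of a chain is necessary for (2), whether or not (P) is bounded.

**Proposition 2.3** *Suppose that $p=|B|\ge2$ and that $M_B$ has interior points in $\mathbb R^B$. Then (2) implies that $\lambda^\top q\ge0$ on $K$ for some $\lambda\ne0$.*

*Proof* For $\xi\in\mathbb R^B$ write $q(\xi)=(\xi_j(1-\xi_j))_{j\in B}$. Let $U$ be the interior of $M_B$, and let $E$ be the union of the finitely many proper affine subspaces spanned by binary vectors. Then $U\setminus E$ is dense in $M_B$. Also, $K$ is the closure of the cone generated by $\{1\}\times M$. So if no $\lambda$ as asserted exists, separation gives $0\in\operatorname{conv}q(U\setminus E)$.

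Choose as few points $\xi^1,\dots,\xi^s\in U\setminus E$ as possible with $0\in\operatorname{conv}\{q(\xi^i)\}$. By Carathéodory's theorem, $s\le p+1$.

Suppose that $s=p+1$. By minimality, $q(\xi^1),\dots,q(\xi^p)$ form a basis, and the cone $D$ they generate contains $-q(\xi^{p+1})$. It does not contain $-q(\xi^1)$. Since $p\ge2$, we can join $\xi^{p+1}$ to $\xi^1$ by a path in $U$ that avoids all binary vectors. At some point $\xi$ of this path, the nonzero vector $-q(\xi)$ lies on the boundary of $D$. It is then a positive combination of at least one and at most $p-1$ of the basis vectors.

In all cases we obtain at most $p$ points of $U$, not all in $E$, such that a convex combination of their $q$-values with positive coefficients vanishes. Choosing points in the corresponding fibres and using (4), we get a matrix in $\operatorname{feas}^+(\mathrm C)$. The range of its principal submatrix indexed by $\{0\}\cup B$ is spanned by the vectors $(1,\xi)$ belonging to our points. By (2), this submatrix is a convex combination of matrices $Y(v)$ with $v\in\{0,1\}^B$, so its range is also spanned by binary vectors $(1,v)$. Hence the affine hull of our points is a proper affine subspace spanned by binary vectors. It is therefore contained in $E$, a contradiction. □

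In particular, (2) fails whenever $|B|\ge2$ and the only constraint is the equation $\sum_{j\in B}x_j+s=|B|$ considered in [4]. Indeed, the points $x_B=\frac12e_j$ and $x_B=2e_j$, with $e_j$ the $j$th unit vector, force $\lambda_j=0$.

We now come to the strengthening of [4, Theorem 2.1]. Put $L_0:=\{d\in\mathbb R^n_+:Ad=0,\ d_B=0\}$, and let $L_0^+$ be the convex cone generated by the matrices $(0,d)(0,d)^\top$ with $d\in L_0$.

**Theorem 2.1**

*(a) The weighted key condition (5) implies*

$$\overline{\operatorname{feas}^+(\mathrm P)}=\operatorname{feas}^+(\mathrm P)+L_0^+=\operatorname{feas}^+(\mathrm C).$$

*Then (P) and (C) have the same optimal value. If $\sum_iz^i(z^i)^\top$ is optimal for (C) and all $z^i=(t_i,x^i)$ are nonnegative, then $x^i/t_i$ is optimal for (P) whenever $t_i>0$.*

*(b) If $\operatorname{feas}(\mathrm P)$ is unbounded or empty, or if (S) holds, then (2) is equivalent to (5). If $\operatorname{feas}(\mathrm P)$ is unbounded and (5) fails, then (C) is unbounded below for some objective that is nonnegative on $\operatorname{feas}(\mathrm P)$.*

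*(c) For every problem (P), condition (5) holds if and only if (2) holds after adjoining one nonnegative continuous variable that occurs in no equation.*

*Proof* (a) Factorize $Y\in\operatorname{feas}^+(\mathrm C)$ as in (4). By Proposition 2.1, all $q(z^i)$ vanish. Thus $x^i/t_i\in\operatorname{feas}(\mathrm P)$ if $t_i>0$, and $x^i\in L_0$ if $t_i=0$. This shows $\operatorname{feas}^+(\mathrm C)\subseteq\operatorname{feas}^+(\mathrm P)+L_0^+$.

Next we use the limit from the proof of [4, Proposition 2.1]. For $x\in\operatorname{feas}(\mathrm P)$ and $d\in L_0$,

$$(1-\varepsilon^2)Y(x)+\varepsilon^2Y(x+d/\varepsilon)\ \to\ Y(x)+(0,d)(0,d)^\top\qquad(\varepsilon\downarrow0).$$

Taking convex combinations and limits, we see that adding $(0,d)(0,d)^\top$ maps $\overline{\operatorname{feas}^+(\mathrm P)}$ into itself. Hence $\operatorname{feas}^+(\mathrm P)+L_0^+\subseteq\overline{\operatorname{feas}^+(\mathrm P)}$. The latter set is contained in $\operatorname{feas}^+(\mathrm C)$, which is closed and convex. So the three sets coincide, and so do the optimal values.

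If $Y$ is optimal, then $d^\top Qd\ge0$ for all $d\in L_0$. The optimal value equals

$$\sum_{t_i>0}t_i^2f(x^i/t_i)+\sum_{t_i=0}(x^i)^\top Qx^i,$$

and $\sum_it_i^2=1$. Therefore every $x^i/t_i$ with $t_i>0$ is optimal.

(b) Suppose that (5) fails, and take $z^i$ and $j$ from Proposition 2.1, so that $x^1_j>t_1$. By (4), these vectors define a matrix in $\operatorname{feas}^+(\mathrm C)$. This already contradicts (2) if $\operatorname{feas}(\mathrm P)=\emptyset$.

For any $l$, the objective $(1-x_j)x_l$ is nonnegative on $\operatorname{feas}(\mathrm P)$. Its value in (C) at $\sum_iz^i(z^i)^\top$ is

$$\sum_i(t_i-x^i_j)\,x^i_l.\tag{6}$$

Let $\operatorname{feas}(\mathrm P)$ be unbounded. It is a finite union of fibres, so there are $d\in L_0$ and $l$ with $d_l>0$. Replacing $x^1$ by $x^1+\gamma d$ with $\gamma\ge0$ preserves the conditions in (4), while (6) tends to $-\infty$ as $\gamma\to\infty$.

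Now assume (S). Some $t_i$ is positive, so $M\ne\emptyset$. If $t_i=0$, then $x^i$ is a recession direction of $M$, and (3) gives $x^i_B=0$. Such vectors can be discarded, and $z^1$ is not among them. Take the index $l$ belonging to $j$. Move $x^1/t_1$ within its fibre to a point with positive $l$th coordinate. Move every other $x^i/t_i$ within its fibre to a point with $l$th coordinate zero. The conditions in (4) are preserved, and (6) becomes negative. So (2) fails.

(c) The new variable replaces $K$ by $K\times\mathbb R_+$ and does not enter $q$, so it does not affect (5). The new feasible set is empty or unbounded, and (b) applies. □

It remains to count variables. We allow much more freedom than Burer's construction uses. For a cone $S\subseteq\mathbb R^k$, let $\mathcal C^*_S$ be the set of finite sums of matrices $\zeta\zeta^\top$ with $\zeta\in\mathbb R_+^{1+n}\times S$. The choice $S=\mathbb R^k_+$ gives the completely positive cone.

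An *exact formulation with $k$ additional variables* consists of a cone $S\subseteq\mathbb R^k$ and a polyhedron $\Pi$ of symmetric matrices of order $1+n+k$, such that the leading principal submatrices of order $1+n$ of the members of $\Pi\cap\mathcal C_S^*$ form the set $\overline{\operatorname{feas}^+(\mathrm P)}$. No bound is placed on the number of inequalities describing $\Pi$.

**Theorem 2.2**

*(a) Every feasible problem (P) with rational $A$ and $b$ has an exact formulation with $S=\mathbb R_+^k$, with $\Pi$ an affine subspace, and with*

$$k\le\min\big\{|B|,\ 2(\delta+1)\lceil\log_2(\delta+2)\rceil\big\},\qquad\delta=\dim M_B.$$

*(b) For $p,N\ge1$, consider the constraints*

$$x\in\{0,1\}^p,\qquad u,w\in\mathbb R_+^N,\qquad\sum_{i=1}^N(u_i+w_i)=1,\tag{7}$$

*for which $|B|=\delta=p$. Every exact formulation satisfies $k>p-3p^2/(2N)$. In particular, for $N\ge3p^2/2$ the least possible number of additional variables is exactly $p$.*

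*Proof* (a) Extend (P) either by $|B|$ slack variables or as in Proposition 2.2, and apply Theorem 2.1(a) to the extension (P′). The leading submatrices of the members of $\operatorname{feas}^+(\mathrm P')$ form $\operatorname{feas}^+(\mathrm P)$. These members are positive semidefinite, and their new diagonal entries are at most one. So a convergent sequence in $\operatorname{feas}^+(\mathrm P)$ lifts to a bounded sequence in $\operatorname{feas}^+(\mathrm P')$. Passing to a subsequence shows that closure and projection commute.

(b) Suppose that an exact formulation has $N(p-k)\ge3p^2/2$. Then $k\le p-1$, and therefore

$$N(p-k)>p+pk+k(k+1)/2.\tag{8}$$

All members of $\Pi\cap\mathcal C^*_S$ have upper left entry $Y_{00}=1$. So we may assume that

$$\Pi=\{Y:\ Y_{00}=1,\ G\bullet Y\ge0\text{ for all }G\in\mathcal G\}$$

with a finite set $\mathcal G$. We split vectors of length $1+n+k$ into blocks $(t,x,u,w,s)$. For $h\in\mathbb R^p$, let $\bar h$ be the vector with $x$-block $h$ and all other blocks zero. We shall construct a member of $\Pi\cap\mathcal C_S^*$ that violates a valid inequality.

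*Step 1: choice of feasible matrices.* Let $v_0\in\mathbb R^p$ be the all-ones vector, and let $v_j=v_0-e_j$ for $1\le j\le p$. For $1\le i\le N$, $0\le j\le p$ and $\tau\in[0,1]$, choose $Y_{ij}(\tau)\in\Pi\cap\mathcal C_S^*$ with leading submatrix $Y(v_j,\tau e_i,(1-\tau)e_i)$.

For fixed $i$, the set $\{(j,G):G\bullet Y_{ij}(\tau)=0\}$ takes only finitely many values as $\tau$ varies. So there are $\tau_i\ne\tau_i'$ such that the matrices $Y_{ij}:=Y_{ij}(\tau_i)$ and $Y'_{ij}:=Y_{ij}(\tau'_i)$ satisfy

$$G\bullet Y_{ij}=0\iff G\bullet Y'_{ij}=0\qquad(0\le j\le p,\ G\in\mathcal G).\tag{9}$$

Write $Y_{ij}=\sum_r\zeta_r\zeta_r^\top$ with $\zeta_r\in\mathbb R^{1+n}_+\times S$, and let $t_r$ be the first entry of $\zeta_r$. Then $\sum_rt_r^2=1$, and the first column of $Y_{ij}$ is

$$a_{ij}:=\sum_rt_r\zeta_r=\big(1,\ v_j,\ \tau_ie_i,\ (1-\tau_i)e_i,\ s_{ij}\big)$$

for some $s_{ij}\in\mathbb R^k$. The leading submatrix has rank one, so $\zeta_r-t_ra_{ij}$ vanishes outside the $s$-block. Hence

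$$R_{ij}:=Y_{ij}-a_{ij}a_{ij}^\top=\sum_r(\zeta_r-t_ra_{ij})(\zeta_r-t_ra_{ij})^\top$$

vanishes outside the $(s,s)$-block. Moreover, replacing each $\zeta_r$ by $\zeta_r+t_r\bar h$ shows that

$$Y_{ij}+a_{ij}\bar h^\top+\bar h\,a_{ij}^\top+\bar h\bar h^\top\in\mathcal C_S^*\qquad\text{whenever }v_j+h\ge0.\tag{10}$$

*Step 2: a linear dependence.* For $\alpha\in\mathbb R^p$ put $\alpha_0:=-\sum_{j=1}^p\alpha_j$. The subspace

$$V_i:=\Big\{\alpha\in\mathbb R^p:\ \sum_{j=0}^p\alpha_js_{ij}=0\Big\}$$

has dimension at least $p-k$, and

$$\sum_{j=0}^p\alpha_ja_{ij}=-\bar\alpha\qquad(\alpha\in V_i).\tag{11}$$

On $V_i$ define the linear map

$$\Gamma_i(\alpha):=\sum_{j=0}^p\alpha_jY_{ij}+a_{i0}\bar\alpha^\top+\bar\alpha\,a_{i0}^\top.$$

From (11) and $\sum_{j=0}^p\alpha_j=0$ we get

$$\Gamma_i(\alpha)=\sum_{j=1}^p\alpha_j(a_{ij}-a_{i0})(a_{ij}-a_{i0})^\top+\sum_{j=0}^p\alpha_jR_{ij}.$$

Here $a_{ij}-a_{i0}=(0,-e_j,0,0,s_{ij}-s_{i0})$. Thus $\Gamma_i(\alpha)$ is supported on the diagonal of the $(x,x)$-block and on the $(x,s)$-, $(s,x)$- and $(s,s)$-blocks. The symmetric matrices of this shape form a space of dimension $p+pk+k(k+1)/2$.

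By (8), there are $\alpha^i\in V_i$, not all zero, with $\sum_i\Gamma_i(\alpha^i)=0$. In other words,

$$\Delta:=\sum_i\big(a_{i0}(\bar\alpha^i)^\top+\bar\alpha^ia_{i0}^\top\big)=-\sum_i\sum_{j=0}^p\alpha^i_jY_{ij}.\tag{12}$$

After changing all signs if necessary, $\alpha^\mu_\nu>0$ for some $\mu$ and some $\nu\ge1$.

*Step 3: a second-order correction.* Fix $i$. For small $\gamma>0$, all vectors $v_j+\gamma\alpha^i_j\alpha^i$ with $0\le j\le p$ are nonnegative. Indeed, $v_0$ is positive, and for $j\ge1$ the only zero entry of $v_j$ becomes $\gamma(\alpha_j^i)^2$. Summing the corresponding matrices (10) and using (11) gives

$$\sum_{j=0}^pY_{ij}-\Big(2\gamma-\gamma^2\sum_{j=0}^p(\alpha^i_j)^2\Big)\bar\alpha^i(\bar\alpha^i)^\top\in\mathcal C_S^*.$$

The coefficient in parentheses is positive for small $\gamma$. Hence there is $\kappa_i>0$ with

$$T_i:=\kappa_i\sum_{j=0}^pY_{ij}-\bar\alpha^i(\bar\alpha^i)^\top\in\mathcal C^*_S.$$

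*Step 4: a feasible perturbation.* Let $W$ be the sum of all $Y_{ij}$, with $Y_{\mu\nu}$ replaced by $Y'_{\mu\nu}$. Put

$$W_\varepsilon:=W+\varepsilon\Delta+\varepsilon^2\sum_i\kappa_i\sum_{j=0}^pY_{ij}.$$

This matrix arises from $W$ by applying (10) with $h=\varepsilon\alpha^i$ to each summand $Y_{i0}$, and then adding $\varepsilon^2\sum_iT_i$. So $W_\varepsilon\in\mathcal C_S^*$ for small $\varepsilon>0$.

Let $G\in\mathcal G$. If $G\bullet W>0$, then $G\bullet W_\varepsilon>0$ for small $\varepsilon$. Otherwise $G$ is orthogonal to every summand of $W$, and by (9) also to $Y_{\mu\nu}$. Then (12) gives $G\bullet W_\varepsilon=0$. Since $\mathcal G$ is finite and $W_{00}>0$, a positive multiple of $W_\varepsilon$ lies in $\Pi\cap\mathcal C_S^*$ for all small $\varepsilon>0$.

*Step 5: a violated inequality.* We use a variant of the perspective inequalities of [7]. Abbreviate $\tau=\tau_\mu$, $\tau'=\tau'_\mu$, $y=u_\mu+w_\mu$ and $\theta=\tau x_\nu+\tau'(1-x_\nu)$. Consider the quadratic function

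$$g(x,u,w):=u_\mu^2-2u_\mu\theta+y\big(\tau^2x_\nu+(\tau')^2(1-x_\nu)\big)+y(1-y).$$

At a point satisfying (7), we have $u_\mu=\sigma y$ with $\sigma,y\in[0,1]$, and $\tau^2x_\nu+(\tau')^2(1-x_\nu)=\theta^2$. Therefore

$$g=y(\sigma-\theta)^2+y(1-y)(1-\sigma^2)\ge0.$$

Let $H$ be the symmetric matrix representing $g$, padded with zeros to order $1+n+k$. Exactness gives $H\bullet Y\ge0$ on $\Pi\cap\mathcal C^*_S$.

The last formula for $g$ shows that $H$ is orthogonal to every summand of $W$, whereas $H\bullet Y_{\mu\nu}=(\tau-\tau')^2$. By (12),

$$H\bullet W_\varepsilon=(\tau-\tau')^2\big(-\varepsilon\alpha^\mu_\nu+\varepsilon^2\kappa_\mu\big)<0$$

for small $\varepsilon>0$. This contradicts Step 4, so $k>p-3p^2/(2N)$. For $N\ge3p^2/2$ this means $k\ge p$, and $k=p$ is attained by (a). □

Unlike (1), condition (5) is coNP-hard to verify. Given positive integers $\beta_0,\dots,\beta_r$, take binary variables $y_0,\dots,y_r$, each with a slack variable, and impose $\sum_{i\ge1}\beta_iy_i=\beta_0y_0$. Add a binary variable $x$ with $x+s=2y_0$ and $s\ge0$. A first step of a chain makes all $y_i$ binary. If $\beta_0$ is not a subset sum of $\beta_1,\dots,\beta_r$, this forces $y_0=x=0$, and (5) holds. Otherwise, suitable multiples of points with $y_0=1$ and $x\in\{\frac12,2\}$ give the second case of Proposition 2.1.

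The assumptions in Theorem 2.1(b) cannot simply be dropped. For the single constraint $x+s=2$ with $x$ binary, (5) fails for the reason just given. Yet a matrix in $\operatorname{feas}^+(\mathrm C)$ is determined by its entry $x$, and semidefiniteness gives $0\le x\le1$, so (2) holds. For nonempty bounded feasible sets outside (S), we therefore do not characterize (2) itself; there our only converse results are Proposition 2.3 and Theorem 2.1(c). Finally, the worst-case number of additional variables is now known exactly as a function of $|B|$, but only up to a logarithmic factor as a function of $\delta$.
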